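# A GLOBAL COUNTERPART OF THE SQUARE ROOT LAW FOR VARIABLE BANDWIDTH DENSITY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

> Hall showed that light tails prevent Abramson's square root law from attaining its fourth-order rate in mean integrated squared error. We show that the rate is recovered if squared bandwidth is made proportional to a Stein kernel of the density, and the estimate is then contracted towards the mean by a single scale factor. The construction extends to bias of arbitrarily high order in every dimension $p$. With a nonnegative kernel, it yields the minimax rate $n^{-2s/(2s+p)}$ for unweighted mean integrated squared error over a class of densities with $s\ge\max(2,p/2)$ derivatives. These densities are positive near their mean, and their tails decrease along rays at least as fast as $|x|^{-\alpha}$, where $\alpha>p+2$. For densities which satisfy our conditions for every $s$, such as finite normal mixtures, any estimator can be replaced by one of this form at a cost of $O_p(n^{-1/2+\varepsilon})$ in $L^2$ error. When $p=1$ and $s=4$, an explicit two-stage version has integrated squared error $O_p(n^{-8/9})$, without clipping or truncation. For bounded densities with all moments finite we show that, without the contraction, no nonrandom bandwidth function improves on the exponent $4/(p+4)$, and that when $p\ge5$ no data-driven choice improves on the exponent $4/p$.

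*Key words and phrases.* Density estimation, integrated squared error, minimax rate, square root law, Stein kernel, variable bandwidth.

## 1. Introduction.

The variable bandwidth estimator of Breiman, Meisel and Purcell [4] gives each observation its own bandwidth. Abramson [1] found that if the bandwidth at $X_i$ is $hf(X_i)^{-1/2}$, suitably clipped, then bias at a point falls from $h^2$ to $h^4$. This suggested that an average of nonnegative kernels might do all that a higher-order kernel can do.

Globally, the square root law does not achieve this. Hall [10] proved that for univariate densities with tails like $|x|^{-\alpha}$, $\alpha>7/2$, its smallest mean integrated squared error (MISE) is of size $n^{-2(2\alpha-1)/(5\alpha-4)}$ rather than $n^{-8/9}$. He recommended replacing MISE by a criterion with a compactly supported weight. Terrell and Scott [20] found that for normal data the unclipped estimator has bias of size $(h/\log h)^2$. The remedies proposed since are local. Hall, Hu and Marron [11] truncate the kernels, and McKay [14] clips the bandwidths. Jones, McKay and Hu [13] reach sixth-order bias. Giné and Sang [8] obtain optimal uniform rates for four derivatives, and for six when $p=1$, on bounded sets where $f$ is bounded away from zero.

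In this paper we keep the unweighted criterion and change the law. To see how, take $p=1$, let $f>0$ have mean zero, and let the squared bandwidth at $x$ be $h^2\tau(x)$. For a kernel of unit variance, the $h^2$ term in the bias is $\frac12(\tau f)''$. The only positive $\tau$ which annihilates it on the whole line is Abramson's, $\tau\propto1/f$, and this adds infinite variance to the distribution. If we contract the estimate by the factor $(1+h^2)^{1/2}$, the term becomes $\frac12\{(\tau f)'+xf\}'$. Exactly one $\tau$ with $\int\tau f<\infty$ annihilates this, namely
$$\tau(x)=\frac1{f(x)}\int_x^\infty yf(y)\,dy. \tag{1.1}$$
This is the Stein kernel of $f$ [17]. It is constant for a normal density, and is proportional to $1+x^2$ when $f(x)\propto(1+x^2)^{-\alpha/2}$.

We make three contributions. The first two require the smoothness and tail conditions (2.1)–(2.3). These admit normal mixtures, Student densities with finite variance, and smooth log-concave densities, including compactly supported ones. They exclude densities whose support has gaps.

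In Section 2 we show that (1.1) gives a classical fourth-order formula for unweighted MISE. We also construct, for every $p$ and every integer $s\ge\max(2,p/2)$, a law for bandwidth matrices under which integrated squared bias is $O(h^{2s})$.

In Section 3 we treat feasible estimators. We show that they attain the minimax rate, and that for very smooth densities they match any competing estimator up to a nearly parametric remainder. For $p=1$ we also analyse the direct empirical version of (1.1).

In Section 4 we show that, for light tails, these rates cannot be had from any nonrandom bandwidth function without the contraction. When $p\ge2$, matrices are in general needed as well. When $p\ge5$ and $s>2p/(p-4)$, both features are necessary for the minimax rate however the bandwidths are chosen.

Several ingredients are known. The contraction is the usual correction for variance inflation (Silverman [16], Section 6.4; Jones [12]). The closest earlier work is [13], which combines variable scale with the variable location method of Samiuddin and El-Sayyad [15]. Our condition on the $h^2$ term is the case of their local calculation in which the shift is linear, and our higher-order terms continue their sixth-order correction. Positive semidefinite multivariate Stein kernels were constructed by Fathi [5]. We need control of derivatives out to the edge of the support, and so use a different construction, modelled on Bogovskii's [3] solution of the divergence equation. Our local length scale is of the kind used by Fefferman and Phong [6]. Improving an estimator by projection is an idea of Gajek [7], and our exchange argument in Section 3 is related to Maurey's lemma (see [2]).

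We now define the estimators. Let $X_1,\dots,X_n$ be a random sample from the $p$-variate density $f$. Let $K$ be an infinitely differentiable, spherically symmetric, compactly supported probability density with covariance $I$. For positive definite $H$, put $K_H(x)=(\det H)^{-1/2}K(H^{-1/2}x)$. The variable bandwidth estimator, and its contraction about $m$ by the factor $c\ge1$, are
$$\hat f(x)=\frac1n\sum_{i=1}^nK_{H_i}(x-X_i),\qquad \hat f^*(x)=c^p\hat f\{m+c(x-m)\}. \tag{1.2}$$
Both are probability densities. In Sections 2 and 3 we take $0<h\le1$, $t=h^2$ and $c=(1+t)^{1/2}$. We write $\|\cdot\|$ for the norm of $L^2(\mathbb R^p)$. For symmetric matrices, $\le$ and $\asymp$ refer to the positive semidefinite order.

## 2. Mean integrated squared error of the ideal estimator.

Fix an integer $s\ge\max(2,p/2)$ and constants $\alpha>p+2$, $0<d\le1$ and $L\ge1$. Let $\mathcal F_s$ be the class of $s$ times continuously differentiable densities which, once translated to have mean zero, satisfy
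$$|D^kf(x)|\le L(1+|x|)^{-\alpha-k}\quad\text{for all }x\text{ and }0\le k\le s, \tag{2.1}$$
$$f(x)\ge1/L\quad\text{for }|x|\le2d, \tag{2.2}$$
$$f\{x+\theta(x-y)\}\le L(1+\theta)^{-\alpha}f(x)\quad\text{for }|x|\ge2d,\ |y|\le d,\ \theta\ge0. \tag{2.3}$$
We assume that the mean is zero, take $m=0$, and put $\Omega=\{f>0\}$. Constants denoted by $C$ depend only on $K$ and the parameters of the class.

Fix a smooth spherically symmetric density $\pi_1$ supported in the unit ball, and put $\pi(y)=\rho^{-p}\pi_1(y/\rho)$. Here $\rho\le d/8$ is a small constant, chosen in step (ii) below. Let $u$ be the compactly supported function with $\nabla u(x)=-x\pi(x)$. Define
$$W(x,y)=\int_0^\infty(1+\theta)^pf\{x+\theta(x-y)\}\,d\theta,\qquad A^+(x)=\int(x-y)(x-y)^TW(x,y)\pi(y)\,dy,$$
and put $A=A^+-uI$ and $\tau=A/f$. We shall see that $\tau$ is positive definite on $\Omega$ and that
$$\operatorname{div}A=-xf. \tag{2.4}$$
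When $p=1$, $\tau$ is the function (1.1).

To describe the higher-order terms, let $Z$ have density $K$. For a symmetric matrix $H$, let $M_i(H)$ be the symmetric tensor of order $2i$ associated with the form
$$v\mapsto E(Z_1^{2i})(v^THv)^i/(2i)!.$$
Thus $M_1(H)=H/2$, and $(2i)!\,M_i(H)$ is the moment tensor of $K_H$ when $H$ is positive definite. The operator $\operatorname{div}$ contracts one index of a tensor with the gradient. Substitute $H=\sum_{j\ge0}t^{j+1}\Sigma_j$ in
$$\sum_{i\ge1}\operatorname{div}^{2i-2}\{fM_i(H)\}=(c-1)A+\sum_{k\ge2}\frac{(1-c)^k}{k!}\operatorname{div}^{k-2}(fx^{\otimes k}), \tag{2.5}$$
and equate powers of $t$. The first equation is $\Sigma_0=\tau$. The coefficient of $t^{j+1}$ on the left is $f\Sigma_j/2$ plus terms in $\Sigma_0,\dots,\Sigma_{j-1}$, so each $\Sigma_j$ is given explicitly by its predecessors. With $J=\lfloor s/2\rfloor$, define
$$H(x)=\begin{cases}\sum_{j<J}t^{j+1}\Sigma_j(x),&\text{if this lies between }t\tau(x)/2\text{ and }2t\tau(x),\\ t\tau(x),&\text{otherwise.}\end{cases} \tag{2.6}$$

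**THEOREM 2.1.** (a) *Let $H_i=H(X_i)$, with $H$ given by (2.6). Then for all $f\in\mathcal F_s$ and $0<h\le1$,*
$$\|E\hat f^*-f\|\le Ch^s,\qquad E\|K_{H(X_1)}\|^2\le Ch^{-p},$$
*and consequently $E\|\hat f^*-f\|^2\le C\{h^{2s}+(nh^p)^{-1}\}$.*

(b) *Let $H_i=h^2\tau(X_i)$, and let $f\in\mathcal F_s$ with $s\ge\max(4,p/2)$. Then as $h\to0$,*
$$E\|\hat f^*-f\|^2=\frac{\|K\|^2}{nh^p}\int_\Omega\frac f{(\det\tau)^{1/2}}+h^8\int_\Omega b^2+o\{(nh^p)^{-1}+h^8\},$$
*where $b=\operatorname{div}^4\{fM_2(\tau)\}-\frac18\operatorname{div}^2\{f(xx^T-\tau)\}$. Both integrals are finite.*

**REMARK 2.1.** When $p=1$,
$$b=\tfrac1{24}E(Z^4)(\tau^2f)^{(4)}-\tfrac18\{(x^2-\tau)f\}''.$$
The corresponding function for the square root law is a multiple of $(1/f)^{(4)}$, whose behaviour in the tails is the source of the difficulty found in [10]. Here $|b(x)|\le C(1+|x|)^{-\alpha}$, however light the tails may be.

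**REMARK 2.2.** Conditions (2.2) and (2.3) hold, for suitable $d$ and $L$, whenever $f\asymp(1+|x|)^{-\alpha}$. They also hold for every log-concave $f$ satisfying (2.1). Indeed, such an $f$ is positive near its mean, and
$$f\{x+\theta(x-y)\}\le f(x)\{f(x)/f(y)\}^\theta.$$
This gives (2.3) when $f(x)\le f(y)/2$. Otherwise $f(x)$ is bounded below, and (2.3) follows from (2.1). For an everywhere positive density the argument works about any centre, and (2.3) is preserved by sums. Hence each finite normal mixture belongs to $\mathcal F_s$ for every $s$, with $L$ depending on $s$.

**PROOF OF THEOREM 2.1.** The main task is to find coordinates about each point of $\Omega$ in which $f$ and $\tau$ vary slowly. This is done in steps (ii) and (iii).

(i) *The identity (2.4).* Let $X\sim f$ and $Y\sim\pi$ be independent, and let $\psi$ be smooth with compact support. Substituting $z=x+\theta(x-y)$ and $r=(1+\theta)^{-1}$, we obtain
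$$\int A^+\nabla\psi=E\int_0^1(X-Y)(X-Y)^T\nabla\psi\{Y+r(X-Y)\}\,dr=E[(X-Y)\{\psi(X)-\psi(Y)\}].$$
This equals $E\{X\psi(X)\}+E\{Y\psi(Y)\}$. Since $\int u\nabla\psi=E\{Y\psi(Y)\}$, (2.4) follows.

The substitution $y=x-r_1e$, $\theta=r_2/r_1$ gives
$$A^+(x)=\int_{|e|=1}ee^T\int_0^\infty\!\!\int_0^\infty(r_1+r_2)^p\,\pi(x-r_1e)f(x+r_2e)\,dr_1\,dr_2\,de.$$
Therefore, by (2.1), $A$ has $s$ continuous derivatives, which are bounded on bounded sets uniformly over $\mathcal F_s$.

(ii) *The size of $\tau$.* Put $T_x=(I+xx^T)^{1/2}$ and $W_0(x,y)=\int_0^2f\{x+\theta(x-y)\}\,d\theta$. For $x\in\Omega$, let $\nu(x)=1$ if $|x|<2d$, and $\nu(x)=W_0(x,0)/\{2Lf(x)\}$ otherwise. Then $0<\nu\le1$. We claim that
$$\tau(x)\asymp\nu(x)T_x^2. \tag{2.7}$$

If $|x|,|y|\le\rho$, then (2.2) gives $W(x,y)\ge L^{-1}\int_0^{d/(2\rho)}\theta^p\,d\theta$. So $A^+(x)\ge C_1\rho^{1-p}I$, whereas $u\le C_2\rho^{2-p}$, with $C_1,C_2>0$ not depending on $\rho$. Fix $\rho$ so small that $uI\le A^+/2$ on this ball. Outside the ball, $u=0$. For $|x|\le2d$ and $|y|\le\rho$ we have $W\ge1/C$, because $f$ is Lipschitz and satisfies (2.2). This proves (2.7) for $|x|<2d$.

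Now let $|x|\ge2d$ and $|y|,|y'|\le\rho$. Apply (2.3) at the point $x+\theta'(x-y)$ and average over $0\le\theta'\le2$. This gives
$$f\{x+\theta(x-y)\}\le C(1+\theta)^{-\alpha}W_0(x,y),\qquad\theta\ge2, \tag{2.8}$$
and so $W\asymp W_0$.

To compare different rays, take $0\le\theta\le2$ and $z'=x+\theta(x-y')/2$. Then
$$x+\theta(x-y)=z'+\frac\theta{2+\theta}(z'-y''),\qquad y''=(2+\theta)y-(1+\theta)y'.$$
Since $|z'|\ge2d$ and $|y''|\le d$, (2.3) yields $W_0(x,y)\le2LW_0(x,y')$. Therefore $W(x,y)\asymp\nu(x)f(x)$. Finally, $\int(x-y)(x-y)^T\pi(y)\,dy\asymp T_x^2$, and (2.7) follows.

(iii) *Local coordinates.* Define
$$\omega(x)=(1+|x|)^{-\alpha},\qquad\ell(x)=[f(x)/\{L\omega(x)\}]^{1/s}\le1.$$
If $x'=x+T_x\xi$, then, because $|T_xv|^2=|v|^2+(x^Tv)^2$,
$$\bigl||T_{x'}v|-|T_xv|\bigr|\le|\xi|\,|T_xv|,\qquad|x'-x|\le|\xi|(1+|x|). \tag{2.9}$$
Fix $x\in\Omega$, write $\ell,\nu$ for their values at $x$, and put
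$$\phi(\xi)=f(x'),\qquad B(\xi)=T_x^{-1}A(x')T_x^{-1}.$$

For $|\xi|\le1/2$, the derivatives of $\phi$ and $B$ of orders $0,\dots,s$ are bounded by $C\omega(x)$. For $\phi$ this follows from (2.1). For $B$ it follows from step (i) when $|x'|\le2d$. When $|x'|>2d$ we differentiate under the integral defining $A^+$. The factor $T_x^{-1}(x'-y)$ and its derivatives are bounded. The point $z=x'+\theta(x'-y)$ satisfies $|z|\ge(1+\theta)(1+|x|)/C$, so each $\xi$-derivative of $f(z)$ is at most $C(1+\theta)^{-\alpha}\omega(x)$. This is integrable against $(1+\theta)^p$.

Next we show that, for some constant $\delta_1>0$,
$$\phi(\xi)\ge f(x)/2,\qquad|D^k\phi(\xi)|+|D^kB(\xi)|\le Cf(x)\ell^{-k}\qquad(|\xi|\le\delta_1\ell,\ 0\le k\le s). \tag{2.10}$$
This is immediate when $|x|<2d$. Otherwise, use (2.3) with $y\perp x$. It shows that $\phi\le Lf(x)$ on the cone with vertex $0$, axis $x$ and half-angle $\arctan d$, which is a half-line if $p=1$. Since $L\omega(x)\ell^s=f(x)$, the Taylor polynomial of $\phi$ of degree $s-1$ is bounded by $Cf(x)$ on the part of this cone where $|\xi|\le\ell/2$. Equivalence of norms on polynomials gives $|D^k\phi(0)|\le Cf(x)\ell^{-k}$. The assertions about $\phi$ now follow from Taylor's theorem. By (2.7) and (2.9), $|B|\le Cf(x)$ for $|\xi|\le\delta_1\ell$, so the same polynomial argument applies to $B$.

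As $|T_x^{-1}x|\le1$, (2.10) implies that
$$\nu\ge\ell/C. \tag{2.11}$$

The matrix $\beta=B/\phi$ is positive definite, and satisfies $|D^k\beta|\le C\ell^{-k}$ and $\beta(0)\asymp\nu I$. For a unit vector $v$, expand the nonnegative function $v^T\beta v$ over a distance $\delta_1\ell\nu^{1/2}$ in its direction of steepest descent. As in Glaeser's inequality [9], this gives $|D\beta(0)|\le C\nu^{1/2}/\ell$. Hence the function
$$\xi\mapsto\nu^{-1}\beta(\ell\nu^{1/2}\xi)$$
is $\asymp I$ at the origin and has bounded gradient there. Its derivatives of order $2\le k\le s$ are at most $C\nu^{k/2-1}\le C$ on $|\xi|\le\delta_1$.

Put $P_x=\ell\nu^{1/2}T_x$. For a tensor field $V$, let $V^x(\xi)$ be $V(x+P_x\xi)$ with $P_x^{-1}$ applied to each index. This operation commutes with $\operatorname{div}$, with tensor products and with $M_i$. We have shown that, for some constant $\delta>0$ and all $|\xi|\le\delta$,
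$$\tfrac12\le f^x/f(x)\le2,\qquad\tfrac12\le\ell^x/\ell(x)\le2,\qquad\ell(x)^2\tau^x\asymp I. \tag{2.12}$$
Moreover $f^x/f(x)$ and $\ell(x)^2\tau^x$ have $s$ bounded derivatives there. Since $P_y^2\asymp\ell(y)^2\tau(y)$, we also have $P_y^2\asymp P_x^2$ for $y=x+P_x\xi$, $|\xi|\le\delta$.

Say that $V$ has *type* $(j,k)$ if $\ell(x)^{2j}V^x$ and its derivatives up to order $k$ are continuous and bounded on $|\xi|\le\delta$, uniformly in $x\in\Omega$ and in $f$. Then $\tau$ has type $(1,s)$. So does the vector field $V(x)=x$, because $|P_x^{-1}x|\le C\ell^{-3/2}$ by (2.11). The index $j$ may always be increased, and it adds under products. The operation $V\mapsto f^{-1}\operatorname{div}(fV)$ reduces $k$ by one.

It follows by induction that $\Sigma_j$ has type $(j+1,s-2j)$. Indeed, the term $i\ge2$ in (2.5) contributes $2i-2$ divergences of products $f\Sigma_{j_1}\cdots\Sigma_{j_i}$ with $\sum_l(j_l+1)=j+1$, and there each $j_l\le j+1-i$. The terms on the right of (2.5) have $k\le j+1$ and are covered by the same rules.

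(iv) *Expansion of the mean.* We allow a little more generality, for use in Section 3. Let $S=\sum_{j<J}t^jS_j$, where $S_0=\tau$ and $S_j$ is a symmetric matrix field of type $(j+1,s-2j)$. Put
$$G=\{x:\ell(x)\ge\Lambda h\},$$
where $\Lambda$ is a large constant. By (2.12), $\tau/2\le S\le2\tau$ on $G$. Let $H$ be any measurable field which equals $tS$ on $G$ and lies between $t\tau/2$ and $2t\tau$ on $\Omega$.

Let $\Gamma_j$ be the coefficient of $t^j$ in $f+\sum_{i\ge1}\operatorname{div}^{2i}\{fM_i(tS)\}$, with $\Gamma_j=0$ outside $\Omega$. The rules for types give $|\Gamma_j|\le Cf\ell^{-2j}\le C\omega$ for $j\le J$. We claim that, for small $h$,
$$\Bigl\|E\hat f-\sum_{j\le J}t^j\Gamma_j\Bigr\|\le Ch^s, \tag{2.13}$$
and that the left side is $o(h^s)$ when $f$ and the $S_j$ are fixed. Write $E\hat f=g_1+g_2$, where $g_1$ and $g_2$ are the integrals of $f(y)K_{H(y)}(\cdot-y)$ over $G$ and over $\Omega\setminus G$, respectively.

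Suppose that $y\in G$ and $K_{H(y)}(x-y)\ne0$. Then $|P_y^{-1}(x-y)|\le Ch/\ell(y)\le\delta$, so $x\in\Omega$ and (2.12) applies. Writing $\eta=h/\ell(x)$, we deduce that
$$f(y)\asymp f(x),\qquad H(y)\asymp\eta^2P_x^2,\qquad y=x-\eta P_xv\quad\text{with }|v|\le C_0,$$
where $C_0$ does not depend on $\Lambda$. In particular, $g_1\le Cf$ everywhere. Thus, where $\ell(x)<2\Lambda h$, both $g_1(x)$ and the terms $t^j|\Gamma_j(x)|$ are at most $Ch^s\omega(x)$.

Where $\ell(x)\ge2\Lambda h$, all the points $x-\eta P_xv$ with $|v|\le C_0$ lie in $G$. By spherical symmetry of $K$,
$$g_1(x)=\int_{|v|\le C_0}F(-\eta v,\eta^2,v)\,dv,$$
where
$$F(\xi,\sigma,v)=f^x(\xi)K_{\bar S(\xi,\sigma)}(v),\qquad\bar S(\xi,\sigma)=\sum_{j<J}\sigma^j\ell(x)^{2j+2}S_j^x(\xi).$$
For $|\xi|\le\delta$ and $0\le\sigma\le\eta^2$ we have $\bar S\asymp I$. We may therefore suppose $C_0$ so large that $F$ vanishes for $|v|>C_0$.

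Expand $F$ in $\sigma$ to order $J$. The remainder is at most $Cf(x)\eta^{2J+2}$. The coefficient $F_j(\xi,v)$ of $\sigma^j$ involves only those $S_l$ with $l\le j$. It therefore has $s-2j$ continuous $\xi$-derivatives, bounded by $Cf(x)$. Expanding it in $\xi$, we obtain
$$g_1(x)=\sum_{2j+|\gamma|\le s}\frac{\eta^{2j}(-\eta)^{|\gamma|}}{\gamma!}\,\partial_\xi^\gamma\int v^\gamma F_j(\xi,v)\,dv\,\bigg|_{\xi=0}+O\{f(x)\eta^s\}.$$
Terms with $|\gamma|$ odd vanish, and
$$\sum_{|\gamma|=2i}\frac1{\gamma!}\,\partial_\xi^\gamma\int v^\gamma F\,dv=\operatorname{div}^{2i}\{f^xM_i(\bar S)\}.$$
Since $(tS)^x=\eta^2\bar S(\cdot,\eta^2)$, the main term is $\sum_{j\le J}t^j\Gamma_j(x)$. The remainder is at most $Ch^s\omega(x)$. For fixed $x$ it is $o(h^s)$, by continuity of the highest derivatives. Dominated convergence now proves both claims for $g_1$.

To bound $g_2$, put $\mathcal B(y,\sigma)=\{y+T_y\xi:|\xi|<\sigma\}$. By (2.7), $K_{H(y)}(\cdot-y)$ is at most $C$ times the uniform density on $\mathcal B(y,\sigma)$, where $\sigma=Ch\nu(y)^{1/2}\le1/4$. By (2.9), if $\mathcal B(y',\sigma')$ meets $\mathcal B(y,\sigma)$ and $\sigma'\le\sigma\le1/4$, then it is contained in $\mathcal B(y,5\sigma)$. The Vitali covering proof of the maximal theorem ([18], Chapter I) therefore applies, and the operator $\mathcal M$ of maximal averages over these sets is bounded on $L^2$. Since $|\int\psi g_2|\le C\int_{\Omega\setminus G}f\,\mathcal M\psi$ for $\psi\in L^2$,
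$$\|g_2\|\le C\|f\mathbf 1_{\Omega\setminus G}\|\le Ch^s\|\omega\mathbf 1(0<\ell<\Lambda h)\|.$$
The last norm is bounded, and tends to zero for fixed $f$. This establishes (2.13) and its refinement.

(v) *Completion.* Put $f_c(x)=c^{-p}f(x/c)$, so that
$$E\hat f^*(x)-f(x)=c^p(E\hat f-f_c)(cx).$$
By (2.1), the map $c\mapsto f_c$ has $s\ge J+1$ bounded derivatives in $L^2$ on $[1,2]$. Hence
$$f_c=\sum_{k\le J}\frac{(1-c)^k}{k!}\operatorname{div}^k(fx^{\otimes k})+O(t^{J+1})\quad\text{in }L^2. \tag{2.14}$$
By (2.4), the term $k=1$ equals $(c-1)\operatorname{div}^2A$. Every term vanishes almost everywhere outside $\Omega$.

For (a), take $S_j=\Sigma_j$. Applying $\operatorname{div}^2$ to (2.5) shows that the expansions in (2.13) and (2.14) agree up to and including $t^J$. This proves the bias bound for small $h$.

For (b), take $S=\tau$. The expansions then agree at orders $t^0$ and $t^1$, and differ by $t^2b$ at the next order. So $h^{-4}(E\hat f^*-f)\to b\mathbf 1_\Omega$ in $L^2$.

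Finally, $\|K_H\|^2=\|K\|^2(\det H)^{-1/2}$. By (2.7) and (2.11),
$$f(\det\tau)^{-1/2}\le Cf\ell^{-p/2}\le C\omega,$$
where we have used $s\ge p/2$. This gives the second bound in (a). It also gives the bias bound when $h$ is bounded away from zero, since $\|E\hat f\|^2\le E\|K_{H(X_1)}\|^2$. The integrated variance of $\hat f^*$ is $c^pn^{-1}\{E\|K_{H(X_1)}\|^2-\|E\hat f\|^2\}$, and both parts follow. □

## 3. Adaptive estimators.

In this section we take $m=\bar X$, the sample mean, and choose the bandwidths from the data. We give two methods. The first applies in every dimension and at every order. The second is the univariate analogue of the usual two-stage form of Abramson's estimator.

For the first method, let $\tilde f\in L^2$ be any pilot estimator; it may take negative values. Given $h$, write the estimator $\hat f^*$ at (1.2) as $\sum_ik_i$, where
$$k_i(x)=n^{-1}c^pK_{H_i}\{\bar X+c(x-\bar X)-X_i\}.$$
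Consider the criterion
$$\Phi(H_1,\dots,H_n)=\Bigl\|\sum_ik_i-\tilde f\Bigr\|^2+\sum_i\|k_i\|^2.$$
Choose the $H_i$ so that no change in any single one of them reduces $\Phi$ by more than $n^{-2}$, and call the resulting estimator $\check f_h$.

Since $\Phi\ge0$, coordinate descent reaches such a point in finitely many steps. Searching through a fixed countable dense set of matrices makes the choice measurable. The method does not require a global minimum, an estimate of $\tau$, or knowledge of the parameters of $\mathcal F_s$.

**THEOREM 3.1.** *Let $f\in\mathcal F_s$ and $0<h\le1$. There is a random variable $R_h$, with $ER_h^2\le C\{h^{2s}+(nh^p)^{-1}\}$, such that with probability 1, for every pilot $\tilde f$,*
$$\max\bigl(\|\check f_h-f\|,\ \|\check f_h-\tilde f\|\bigr)\le\|\tilde f-f\|+R_h.$$

**REMARK 3.1.** Take $h=n^{-1/(2s+p)}$, and let $\tilde f$ be an ordinary kernel estimator of order $s$ with the same bandwidth. Then
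$$\sup_{f\in\mathcal F_s}E\|\check f_h-f\|^2\le Cn^{-2s/(2s+p)}.$$
For large $L$ this is the minimax rate. To see this, perturb the standard normal density inside $|x|<d$ by $\asymp h^{-p}$ disjoint bumps $\pm h^s\psi\{(x-x_k)/h\}$, where $\psi$ is small, smooth and even, with integral zero. These densities belong to $\mathcal F_s$. Changing one sign gives squared Hellinger distance $O(n^{-1})$, so Assouad's lemma ([21], Chapter 2) gives a lower bound of size $h^{2s}$.

**REMARK 3.2.** Suppose that $f\in\mathcal F_s$ for every $s$, with constants depending on $s$. Take $h=n^{-2\varepsilon/p}$, where $\varepsilon>0$. Then for every pilot,
$$\|\check f_h-f\|\le\|\tilde f-f\|+O_p(n^{-1/2+\varepsilon}).$$
Thus $\check f_h$ does at least as well, to first order, as any estimator whose error is of larger order than $n^{-1/2+\varepsilon}$. The pilot might, for example, be a high-order kernel estimator tuned by ordinary, unweighted cross-validation (Stone [19]).

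**REMARK 3.3.** The parameter $h$ can also be chosen from the data. Let $\hat h$ minimize $\|\check f_h-\tilde f\|$ over $h=2^{-j}$, $0\le j\le\log_2n$. Then
$$\|\check f_{\hat h}-f\|\le2\|\tilde f-f\|+\min_hR_h.$$
So $\check f_{\hat h}$ attains the rate $n^{-2s/(2s+p)}$ on every class $\mathcal F_s$ on which the pilot does.

**PROOF OF THEOREM 3.1.** Let $k_i^0$ be $k_i$ with $H_i$ replaced by the ideal matrix $H(X_i)$ from (2.6), and put $f^0=\sum_ik_i^0$. This is the estimator of Theorem 2.1(a), translated by $(1-c^{-1})\bar X$. The translation adds at most $C|\bar X|$ to its error, and $E|\bar X|^2\le C/n$. Put $Q=n^{-1}+2\sum_i\|k_i^0\|^2$. Theorem 2.1 then gives
$$E\|f^0-f\|^2+EQ\le C\{h^{2s}+(nh^p)^{-1}\}.$$

Replacing $k_i$ by $k_i^0$ cannot reduce $\Phi$ by more than $n^{-2}$. Since $\langle k_i,k_i^0\rangle\ge0$,
$$\begin{aligned}-n^{-2}&\le2\langle\check f_h-\tilde f,k_i^0-k_i\rangle+\|k_i^0-k_i\|^2+\|k_i^0\|^2-\|k_i\|^2\\&\le2\langle\check f_h-\tilde f,k_i^0-k_i\rangle+2\|k_i^0\|^2.\end{aligned}$$
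Summing over $i$ gives $2\langle\check f_h-\tilde f,f^0-\check f_h\rangle\ge-Q$. Equivalently,
$$\|\check f_h-f^0\|^2+\|\check f_h-\tilde f\|^2\le\|\tilde f-f^0\|^2+Q.$$
The theorem follows with $R_h=2\|f^0-f\|+Q^{1/2}$. □

For the second method, take $p=1$ and use the nonnegative pilot $\tilde f(x)=n^{-1}\sum_jK_{h_1^2}(x-X_j)$. The empirical version of (1.1) is
$$H_i=h^2\,\frac{U_n(X_i)}{\tilde f(X_i)},\qquad U_n(x)=\frac1{2n}\sum_{j=1}^n(X_j-\bar X)\operatorname{sgn}(X_j-x). \tag{3.1}$$
These $H_i$ are positive with probability 1 when $n\ge2$. The rule differs from Abramson's only by the factor $U_n(X_i)$.

**THEOREM 3.2.** *Let $p=1$, and let $h$ and $h_1$ be nonrandom and lie between fixed positive multiples of $n^{-1/9}$. With the bandwidths (3.1),*
$$\|\hat f^*-f\|^2=O_p(n^{-8/9}),$$
*uniformly in $f\in\mathcal F_4$.*

**REMARK 3.4.** Here we need only $\alpha>3$. The theorem therefore covers the whole range $\alpha\ge7/2$ in which the square root law was shown to fail in [10], as well as normal tails.

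**PROOF OF THEOREM 3.2.** Constants may now depend on the multiples in the statement. As in the preceding proof, centring at $\bar X$ costs $O_p(n^{-1/2})$. It therefore suffices to show that $\|\hat f-f_c\|=O_p(h^4)$.

(i) *An ideal estimator for comparison.* By (2.10), the scalar field $f''/f$ has type $(1,2)$. So step (iv) of the proof of Theorem 2.1 applies to
$$H^0=t\tau\{1-h_1^2f''/(2f)\}\ \text{ on }G,\qquad H^0=t\tau\ \text{ on }\Omega\setminus G.$$
The correction does not alter $\Gamma_0$ or $\Gamma_1$. Hence the uncontracted estimator $\hat f^0$ with squared bandwidths $H_i^0=H^0(X_i)$ satisfies $E\|\hat f^0-f_c\|^2\le Ch^8$.

Let $g=E\tilde f=f+h_1^2f''/2+O(h^4\omega)$. If $\Lambda$ is large, then on $G$,
$$g\asymp f,\qquad tA/g=H^0\{1+O(h^4\omega/f)\}. \tag{3.2}$$

(ii) *A lower bound for the bandwidths.* Put $r=n^{-1/2}$ and $N_i=\#\{j:|X_j-X_i|\le2r\}$. Let $\mathcal E$ be the event that
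$$|\bar X|\le h^4,\qquad\sup|U_n-A|\le h^4,\qquad\sup|\tilde f-g|\le h^3,$$
and that, for every $i$,
$$\ell(X_i)\ge h^3,\qquad N_i\le C\{n^{1/2}f(X_i)+\log n\}.$$
We check that $P(\mathcal E)\to1$ uniformly in $f$. With $\chi_j=\mathbf 1(X_j>x)+\frac12\mathbf 1(X_j=x)$, we have
$$U_n(x)=n^{-1}\sum_j(X_j-\bar X)\chi_j,\qquad A(x)=E\{X_1\mathbf 1(X_1>x)\}.$$
Symmetrization and Doob's inequality give $E\sup|U_n-A|\le Cn^{-1/2}$, and the same bound holds for $E|\bar X|$. Fourier inversion gives $E\sup|\tilde f-g|\le Cn^{-1/2}h^{-1}$. Also $P\{\ell(X_1)<h^3\}\le Ch^{12}=o(n^{-1})$. Finally, given $X_i$, the count $N_i-1$ is binomial with mean at most $4n^{1/2}f(X_i)+C$, and Bernstein's inequality applies.

On $\mathcal E$, for large $n$,
$$\min(H_i,H_i^0)\ge r^2/C\quad\text{for all }i. \tag{3.3}$$
Indeed, $H_i^0\ge h^5/C$ by (2.7) and (2.11). If $f(X_i)\ge h^2$, the same bounds give $A(X_i)\ge h^{5/2}/C$, and so $H_i\ge h^{9/2}/C$. If $f(X_i)<h^2$, then $\tilde f(X_i)\le Ch^2$ and $|X_i|>2d$. By symmetry, suppose that $X_i>2d$. Every term $(X_j-\bar X)\chi_j$ at $x=X_i$ is then nonnegative, and the $i$th is at least $d/2$. Thus $H_i\ge1/(Cn)$.

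(iii) *The effect of changing the bandwidths.* Put $\Delta_i=\min\{1,|\log(H_i/H_i^0)|\}$. Both $K_H(x)$ and $|H\,\partial K_H(x)/\partial H|$ are bounded by $CH^{-1/2}\mathbf 1(|x|\le CH^{1/2})$. Let $\psi\in L^2$ have Hardy–Littlewood maximal function $\psi^\dagger$. By (3.3),
$$\Bigl|\int\psi(x)(K_{H_i}-K_{H_i^0})(x-X_i)\,dx\Bigr|\le C\Delta_i\psi^\dagger(z)\quad\text{whenever }|z-X_i|\le r.$$
Average over $z$, sum over $i$, and use $\|\psi^\dagger\|\le C\|\psi\|$. We find that on $\mathcal E$,
$$\begin{aligned}\|\hat f-\hat f^0\|^2&\le C\Bigl\|\frac1{nr}\sum_i\Delta_i\mathbf 1(|\cdot-X_i|\le r)\Bigr\|^2\le\frac C{n^2r}\sum_i\Delta_i^2N_i\\&\le\frac Cn\sum_i\Delta_i^2\{f(X_i)+h^4\}.\end{aligned} \tag{3.4}$$

(iv) *Bound for $\Delta_i$.* Put $\zeta=h^4(f^{-1/2}+\omega/f)$. We claim that
$$E(\Delta_i^2\mathbf 1_{\mathcal E}\mid X_i=x)\le C\min\{1,\zeta(x)^2\}. \tag{3.5}$$
Outside $G$ this is trivial, because $\zeta\ge1/C$ there. Let $x\in G$, and suppose by symmetry that $x\ge0$.

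Put $V_n=n^{-1}\sum_jX_j\chi_j$. Considering $x\ge2d$ and $x<2d$ separately shows that $n^{-1}\sum_j\chi_j\le C(V_n+A)$. Thus $|U_n/A-1|\le2|V_n/A-1|+Ch^4$ on $\mathcal E$. Together with (3.2), this gives
$$\Delta_i\le C\{\min(1,|V_n/A-1|)+\min(1,|\tilde f/g-1|)+h^4\omega/f\},$$
where all functions are evaluated at $x$.

Conditionally on $X_i=x$, the mean square of $\tilde f/g-1$ is at most $C(\kappa+\kappa^2)$, with $\kappa=(nhf)^{-1}$. By (2.7), (2.8) and the condition $\alpha>3$, we have $\int_x^\infty y^2f(y)\,dy\le C(1+x)A(x)$. So the mean square of $V_n/A-1$ satisfies the same bound with $\kappa=(1+x)/(nA)\le C/(nf\ell)$. In both cases $\kappa\le Ch^8/f$ on $G$. Since $\min(1,\kappa+\kappa^2)\le2\kappa$, (3.5) follows.

Combining (3.4) and (3.5), and using $\min(1,\zeta^2)\le\zeta$, we conclude that
$$E(\|\hat f-\hat f^0\|^2\mathbf 1_{\mathcal E})\le C\int_\Omega(\zeta^2f^2+h^4\zeta f)\le Ch^8\int(f+\omega^2+f^{1/2}+\omega)\le Ch^8.\qquad\square$$

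## 4. The need for contraction and for bandwidth matrices.

We now assume only that $f$ is bounded and has finite moments of all orders. Let $\mu$ be its mean. We consider two subfamilies of the estimators $\hat f^*$ at (1.2).

*Family I.* There is no contraction, so $c=1$. The matrices $H_i$ are arbitrary.

*Family II.* Both $c\ge1$ and $m$ are arbitrary, but each $H_i$ is a multiple of $I$. For this family we assume in addition that $Eq(X_1-\mu)\ne0$ for some homogeneous harmonic polynomial $q$ of degree $k\ge2$.

The additional assumption holds if the covariance matrix of $f$ is not a multiple of $I$. Standardizing the data need not remove it. For example, it holds with $q=x_1^3-3x_1x_2^2$ if the coordinates are independent and the first has nonzero skewness.

**THEOREM 4.1.** *Under these conditions, the following hold for either family and for each $\varepsilon>0$.*

(a) *With probability tending to 1, all members of the family satisfy*
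$$\frac1n\sum_{i=1}^n\min(1,c^{-2}\operatorname{tr}H_i)\le n^\varepsilon\bigl(\|\hat f^*-f\|+n^{-1/2}\bigr).$$

(b) *Let $H_i=H(X_i)$, where $H$, $c$ and $m$ are nonrandom but may depend on $n$ and $f$. Then $E\|\hat f^*-f\|^2\ge n^{-4/(p+4)-\varepsilon}$ for all large $n$.*

(c) *If $p\ge5$, then with probability tending to 1, all members of the family satisfy $\|\hat f^*-f\|^2\ge n^{-4/p-\varepsilon}$.*

**REMARK 4.1.** Part (b) shows that the difficulty found in [10] is not peculiar to the square root law. For a finite normal mixture, no bandwidth function improves on the fixed bandwidth exponent $4/(p+4)$ when $c=1$. Once contraction is allowed, Theorem 2.1 gives exponents arbitrarily close to 1.

**REMARK 4.2.** In part (c) the bandwidths may depend in any way on the data and on $f$. For large $L$, the class $\mathcal F_s$ contains a normal density with unequal variances. It follows that if $p\ge5$ and $s>2p/(p-4)$, then neither family attains the minimax rate of Remark 3.1.

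**PROOF OF THEOREM 4.1.** Take $\mu=0$, and put $k=2$ for Family I. Write
$$g=\hat f^*=n^{-1}\sum_iK_{V_i}(\cdot-z_i),\qquad z_i=aX_i+w,\qquad V_i=a^2H_i,$$
where $a=1/c$ and $w=(1-a)m$.

Let $R=n^\lambda$, where $\lambda>0$ is small. For large $n$ we have $\int_{|x|>R}(1+|x|^k)f\le n^{-1/2}$. With probability tending to 1, $\max_i|X_i|\le R$, and all sample moments of order at most $k$ are within $Rn^{-1/2}$ of their expectations. We work on this event. Let $O^*$ denote any quantity bounded by $CR^N(\|g-f\|+n^{-1/2})$, where $N$ depends only on $p$ and $k$, and $C$ only on $f$, $q$ and $K$.

Call the index $i$ *wide* if $|z_i|>R$ or $\operatorname{tr}V_i>C_0R^2$. If $C_0$ is large, a wide kernel has at least half its mass outside the ball $|x|\le R$. In the first case this follows from symmetry of $K$, and in the second from boundedness of its one-dimensional marginal. Now
$$\int_{|x|>R}g=\int_{|x|>R}f+\int_{|x|\le R}(f-g)=O^*.$$
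Hence the proportion of wide indices is $O^*$. If all indices are wide, (a) follows. Otherwise $|w|\le2R$.

Let $\sum'$ denote summation over the indices which are not wide. Their kernels are supported in $|x|\le CR$. For any fixed polynomial $\psi$ of degree at most $k$, we therefore have
$$n^{-1}\sum\nolimits'\int\psi(x)K_{V_i}(x-z_i)\,dx=\int\psi f+O^*, \tag{4.1}$$
$$n^{-1}\sum\nolimits'\psi(z_i)=\int\psi(ax+w)f(x)\,dx+O^*. \tag{4.2}$$
When $\psi$ is linear, the left sides of (4.1) and (4.2) agree. Thus $w=O^*$, and $w$ may be deleted from (4.2).

For Family II the left sides also agree when $\psi=q$, by the mean value property of harmonic functions. This gives $(1-a^k)\int qf=O^*$. So $1-a=O^*$ in both families.

Taking $\psi(x)=|x|^2$ and subtracting (4.2) from (4.1), we obtain
$$n^{-1}\sum\nolimits'\operatorname{tr}V_i=(1-a^2)E|X_1|^2+O^*=O^*.$$
Part (a) follows on choosing $\lambda<\varepsilon/N$.

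For (b), put $\gamma=2/(p+4)<1/2$, and suppose that the assertion fails along a subsequence. By (a), with a smaller $\varepsilon$, the proportion of indices with $\operatorname{tr}V_i>n^{-\gamma}$ tends to zero in probability. Hence $P(\operatorname{tr}V_1\le n^{-\gamma})\to1$. Since $\|Eg\|$ is bounded, the integrated variance is
$$n^{-1}\bigl\{\|K\|^2E(\det V_1)^{-1/2}-\|Eg\|^2\bigr\}\ge n^{-1+p\gamma/2}/C=n^{-4/(p+4)}/C.$$
This is a contradiction.

For (c), we may suppose $\varepsilon$ so small that $\gamma=2/p+\varepsilon/4<1/2$. If $\|g-f\|^2<n^{-4/p-\varepsilon}$, then (a), with a smaller $\varepsilon$, shows that for large $n$ at least half the indices have $\operatorname{tr}V_i\le n^{-\gamma}$. The kernels are nonnegative, so
$$\|g\|^2\ge n^{-2}\sum_i\|K_{V_i}\|^2\ge n^{p\varepsilon/8}/C.$$
For large $n$ this contradicts $\|g\|\le\|f\|+1$. □
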